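# Sample complexity of many-player general-sum Markov games: an exponential saving and a threshold in the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a general-sum Markov game with $S$ states, $N$ players with $A$ actions each, discount factor $\gamma$, known rewards and unknown transitions. Existing bounds for learning an $\alpha$-approximate Markov perfect equilibrium from a generative model grow at least as fast as $SA^N$, the number of state-action pairs. We show that exponentially fewer samples suffice. Once $N$ is large in terms of $\alpha$ and $\gamma$, the number needed is $\tilde O(S\,A^{(1-(1-\gamma)\alpha/4)N})$, for all $S$ and $A$.

We then determine the best possible saving. Write the minimax sample complexity as $SA^Ne^{-N\mathsf s}$, fix $\gamma\ge1/2$, and let $N,S\to\infty$. As $\alpha\to0$, the saving $\mathsf s$ is asymptotic to $\alpha\log(1/\alpha)$ if $\log S\ll\alpha N$, and to $(1-\gamma)\alpha\log(1/\alpha)$ if $\log S\gg\alpha N$. Thus the discount factor enters the leading term of the exponent only when the state space is exponentially large. For subexponential $S$ we find the exact exponent for every $\alpha<1/8$. The upper bounds rest on a robustness theorem that needs the model to be accurate only on average.

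## 1 Introduction

In a Markov game, several players repeatedly choose actions and jointly steer a state. If the transition probabilities are unknown, a planner can estimate them from a simulator and solve the estimated game. This paper asks how many simulator calls are needed to find an $\alpha$-approximate Markov perfect equilibrium ($\alpha$-MPE) when there are many players. Values are normalized to $[0,1]$.

**Model-based learning with a generative model.** A single agent needs $\tilde\Theta(SA/((1-\gamma)\alpha^2))$ samples (Azar et al., 2013; Agarwal et al., 2020). Zhang et al. (2020) treat two-player zero-sum games.

For general-sum games, Subramanian, Sinha and Mahajan (2021), hereafter SSM, prove that an equilibrium of a model remains an approximate equilibrium of the true game if the model is accurate at every state-action pair. They state the sample bound
$$\tilde O\Big(\frac{SA^N}{(1-\gamma)\alpha^2}\Big).\tag{1}$$
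The factor $A^N$ also appears in the finite-horizon bound of Liu et al. (2021). It can be avoided for the weaker notions of correlated and coarse correlated equilibrium (Song et al., 2021; Li et al., 2022).

**Games with many players.** Finding an approximate Nash equilibrium of a one-shot game with unknown payoffs takes $2^{\Omega(N)}$ queries (Babichenko, 2016; Chen et al., 2017; Rubinstein, 2016). These results do not say whether a Markov game needs $SA^N$ samples, or how states and discounting affect the exponent.

**Contributions.** We prove three results.

1. Every model has an approximate equilibrium that tolerates errors which are small only after averaging over many action profiles (Theorem 1).
2. An $\alpha$-MPE can be learned with a number of samples that is near-linear in $S$ and, for large $N$, exponentially smaller than (1) (Theorem 2).
3. Lower bounds match this saving to first order on both sides of a threshold at $\log S\asymp\alpha N$ (Theorem 3 and Corollary 2).

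The threshold has a simple explanation. The learner saves samples by letting players randomize slightly. A small state space cannot record who strayed, so most players can stray with probability $\alpha$ in every period. A large state space can record it and impose a lasting penalty, which lowers this probability to about $(1-\gamma)\alpha$.

**Origins of the techniques.** Daskalakis et al. (2023) use spread-out strategies to save queries, for a relaxed equilibrium notion. Bounding the influence of noisy players on a public signal goes back to Fudenberg et al. (1998); we use the mutual-information form of Sugaya and Wolitzky (2026).

Our algorithm combines multiplicative weights with threshold tests, as in Hardt and Rothblum (2010). It discards only the data involved in a failed test, as in Kaplan et al. (2020). Its analysis is a multi-level form of the description-length argument of Dwork et al. (2015).

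The lower bounds use the forward and backward motion around a hidden path of Hirsch et al. (1989), and error-correcting codes as in Rubinstein (2016).

**Organization.** Section 2 states the results. Section 3 collects two auxiliary lemmas, which are proved in the appendices. Section 4 proves the main results, Section 5 evaluates the exponents numerically, and Section 6 concludes.

**Notation.** Logarithms are natural, $\mathsf H$ is Shannon entropy, $\|\cdot\|$ is the supremum norm, and $\operatorname{span}f=\max f-\min f$. We write
$$h_A(t)=-t\log t-(1-t)\log(1-t)+t\log(A-1).$$
This is the entropy of playing one action with probability $1-t$ and the other $A-1$ with equal probabilities. It is concave, vanishes at $0$, and increases on $[0,1-1/A]$.

## 2 System model, robustness, and sample complexity

### 2.1 Markov games

A game $\mathscr G$ has $N$ players and a state space $\mathcal S$ of size $S\ge2$. Player $i$ has an action set $\mathcal A^i$ of size $A_i\ge2$. Put $\mathcal A=\prod_i\mathcal A^i$ and $A=\max_iA_i$. The transition kernel is $P(\cdot|s,a)$, the rewards are $r^i(s,a)\in[0,1]$, and $\gamma\in(0,1)$.

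Under a stationary Markov profile $\pi=(\pi^i)$, players randomize independently given the state, and
$$V^i_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr^i(s_k,a_k)\Bigm|s_0=s\Big].$$
Let $Q^i_\pi(s,b)$ be the same value when the first action of player $i$ is $b$. The profile is an **$\alpha$-MPE** if $V^i_{(\tilde\pi^i,\pi^{-i})}(s)\le V^i_\pi(s)+\alpha$ for all $i$, $s$ and $\tilde\pi^i$.

### 2.2 Robustness to errors that are small on average

**Definition 1.** A game $\hat{\mathscr G}$ with rewards $\hat r$ and kernel $\hat P$ is an *$(\varepsilon,\delta)$-approximation of $\mathscr G$ at entropy $E$* if, for all $s$, all $i$ and every product distribution $q$ on $\mathcal A$ with $\mathsf H(q)\ge E$,
$$\big|\mathbb E_{a\sim q}[r^i(s,a)-\hat r^i(s,a)]\big|\le\varepsilon,\qquad d_{\rm TV}\big(\mathbb E_{a\sim q}P(\cdot|s,a),\ \mathbb E_{a\sim q}\hat P(\cdot|s,a)\big)\le\delta .$$

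For $E=0$ this is the total variation definition of SSM. For large $E$, the model may be completely wrong at individual action profiles.

For $\eta\in(0,1/2]$, set $\kappa=(1-\gamma)\eta/A$ and
$$\mathcal E(\eta)=\max\Big\{\sum_ih_{A_i}\big((1-\gamma)\eta\big),\ \ \sum_ih_{A_i}(\eta)-h_A(\eta)\sqrt{\frac{AN\log S}{(1-\gamma)^3\eta}}\Big\}.\tag{2}$$

**Theorem 1.** For every game $\hat{\mathscr G}$ and $\eta\in(0,1/2]$ there is a profile $\hat\pi$ with the following property. Whenever $\hat{\mathscr G}$ is an $(\varepsilon,\delta)$-approximation of $\mathscr G$ at entropy $\mathcal E(\eta)-\log A$, the profile $\hat\pi$ is an $\alpha$-MPE of $\mathscr G$ with
$$\alpha=\eta+2\varepsilon+\frac{2\gamma\delta}{1-\gamma}.$$

### 2.3 Model-based RL for Markov games

As in SSM, the learner knows everything except $P$. A call to the generative model at $(s,a)$ returns an independent sample from $P(\cdot|s,a)$. Calls may be chosen adaptively, and computation is not counted.

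**Theorem 2 (upper bound).** Let $0<\eta<\alpha\le1/2$ and $p\in(0,1)$. Put $\zeta=(1-\gamma)(\alpha-\eta)/4$, $L=\log(S|\mathcal A|/(\zeta p))$, and
$$M=|\mathcal A|\cdot\min\Big\{1,\ A\exp\Big(-\mathcal E(\eta)+\log(1/\kappa)\sqrt{N\log(1/\zeta)}\Big)\Big\}.$$
Then $O(SML^7\zeta^{-4})$ calls suffice to find an $\alpha$-MPE with probability at least $1-p$.

From now on, statements about large $N$ assume that every player has $A$ actions.

**Corollary 1.** For each $\alpha\le1/2$ and $\gamma$ there is an $N_0$ such that, for all $N\ge N_0$ and all $S$ and $A$,
$$O\Big(S\,|\mathcal A|^{1-(1-\gamma)\alpha/4}\log^7(S|\mathcal A|/p)\Big)$$
calls suffice.

Let $n^*$ be the least total number of calls with which some algorithm finds an $\alpha$-MPE, with probability at least $1/2$, in every game of the given size.

**Theorem 3 (lower bounds).** Fix $A$, $\gamma$ and $\alpha$. Let $N\to\infty$ and $S=S_N\to\infty$.

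(a) If $\gamma\ge1/2$ and $\alpha<1/8$, then $n^*\ge SA^N\exp(-Nh_A(\alpha)-o(N))$.

(b) Fix $\nu\in(0,1/2]$ and put
$$t=\frac{1+\nu}{1-\nu}(1-\gamma)\alpha,\qquad\sigma_0=\frac{2\alpha}{\nu^3(1-\gamma)^4}.$$
If $\sigma_0\le\gamma/10$ and $S\ge e^{\sigma_0N}$, then $n^*\ge SA^N\exp(-N(h_A(t)+\sigma_0)-o(N))$.

Suppose that $S_N\to\infty$ and $N^{-1}\log S_N\to\sigma\in[0,\infty)$. Let $\mathsf s$ denote any limit point of $N^{-1}\log(SA^N/n^*)$. It is the saving per player.

**Corollary 2.** Fix $A$ and $\gamma\ge1/2$.

(i) If $\sigma=0$ and $\alpha<1/8$, then $\mathsf s=h_A(\alpha)$, whatever the value of $\gamma$.

(ii) Let $\alpha\to0$, with $\sigma$ allowed to depend on $\alpha$. Then
$$\frac{\mathsf s}{\alpha\log(1/\alpha)}\longrightarrow\begin{cases}1&\text{if }\sigma/\alpha\to0,\\[2pt]1-\gamma&\text{if }\sigma/\alpha\to\infty.\end{cases}$$

### 2.4 Discussion of the results

Theorem 2 improves (1) by a factor $e^{\Omega(N)}$, up to powers of $\log S$. Its polynomial factors in $1/\alpha$ and $1/(1-\gamma)$ are worse, so it gives no improvement for few players.

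SSM also state a lower bound proportional to $S|\mathcal A|$. By Corollary 1, such a bound cannot hold uniformly in $N$ at fixed $\alpha$ and $\gamma$.

SSM allow any equilibrium of the model, whereas we select one. Their derivation of (1) applies a single-agent bound to a best-response problem that itself depends on the samples. We do not rely on that step, and we compare with (1) as stated.

## 3 Background on hidden paths and codes

Both lemmas below are variants of known results, in the form that the lower bound needs.

### 3.1 Hidden paths

We use directed graphs whose edges are partitioned into *links*, which are directed paths of four edges. Graph distances ignore directions. Given a vertex $v_0$, a union of links $\Lambda$ is *admissible* if it is a vertex-disjoint union of directed cycles and one nontrivial directed path starting at $v_0$. The end of this path is denoted $v_1$. The *status* of a link is $1$ if it lies in $\Lambda$ and $0$ otherwise.

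**Lemma 1.** For all large $d$ there is such a graph $\Gamma$, with maximum degree three and $2^dd^{O(1)}$ vertices, that has two properties.

1. Its links have five colours, and distinct links of one colour are at distance at least four.
2. For some distribution on admissible $\Lambda$, every algorithm that asks for $Q$ statuses finds $v_1$ with probability $O(d(Q+1)2^{-d})$.

Göös and Rubinstein (2018) proved a near-linear query bound of this kind. Appendix A proves the distributional form.

### 3.2 Codes along a graph

Identify each vertex of $\Gamma$ with a unit vector in $\mathbb R^{V(\Gamma)}$ and each edge with a segment. Suppose that each vertex $v$ has a word $c_v\in\{0,\dots,A-1\}^n$. For a point $y=(1-\lambda)u+\lambda v$ of the edge $(u,v)$, let $c_y$ copy its first $\lfloor\lambda n\rfloor$ letters from $c_v$ and the rest from $c_u$.

Two points with $\|y-y'\|\le\epsilon<1/2$ either lie on one edge or are both within $\epsilon$ of a common endpoint of their edges. Two facts follow.

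* **(G1)** As $y$ ranges over a ball of radius $\epsilon$, only $O(\epsilon n+1)$ positions of $c_y$ change.
* **(G2)** If both points lie in an admissible $\Lambda$, their distance along $\Lambda$ is at most $2\epsilon$.

Also, a move of length one along $\Lambda$ changes some coordinate by at least $1/2$. Fix $\xi=1/100$.

**Lemma 2.** Fix $0<t\le\bar t<1/2$ and $0<R<\log A-h_A(t)$. Let $n$ be large, and let $\Gamma$ have maximum degree three and at most $e^{nR}$ vertices. There are words $c_v$ and a map $x:\{0,\dots,A-1\}^n\to[0,1]^{V(\Gamma)}$ with the following properties.

1. The support of $x(a)$ is contained in an edge, and changing one letter of $a$ changes $x(a)$ by $O(1/n)$.
2. Let $y\in\Gamma$ and let $a$ have independent letters. Suppose that the probabilities $e_i=\mathbb P(a^i\ne c_y(i))$ have mean at most $t+o(1)$, and that all but $o(n)$ of them are at most $\bar t+o(1)$. Then $\|x(a)-y\|\le\xi$ with probability $1-o(1)$.

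Without the words along edges, this is a coding theorem for arbitrarily varying channels (Ahlswede, 1980; Csiszár and Körner, 1981). The proof is in Appendix B.

## 4 Proof of the main results

### 4.1 Road map

We first construct approximate equilibria with large entropy, which gives Theorem 1. Such profiles can be evaluated from uniformly sampled actions, and Section 4.3 shows how to reuse these samples while the model changes. For the lower bound, Section 4.4 builds a one-stage test that can be passed with few errors only by encoding $v_1$. Section 4.5 embeds the test in a Markov game whose equilibria make few errors.

### 4.2 Equilibria with large entropy and proof of Theorem 1

**Lemma 3.** For every game and $\eta\in(0,1/2]$ there is a profile $\pi$ such that, for all $s,i,b$,
$$Q^i_\pi(s,b)\le V^i_\pi(s)+(1-\gamma)\eta,\qquad\pi^i(b|s)\ge\kappa,\qquad\mathsf H(\pi(\cdot|s))\ge\mathcal E(\eta).$$

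*Proof.* Define
$$t^i_\pi(s)=\frac{(1-\gamma)\eta}{\max\{1-\gamma,\ \operatorname{span}Q^i_\pi(s,\cdot)\}}\in[(1-\gamma)\eta,\ \eta].$$
Consider the distributions that put mass $1-t^i_\pi(s)$ on one maximizer of $Q^i_\pi(s,\cdot)$ and spread the rest evenly over the other actions. Map $\pi$ to the product, over $(s,i)$, of their convex hulls. Since $Q^i_\pi$ is continuous in $\pi$, this correspondence has a closed graph. Kakutani's theorem gives a fixed point $\pi$.

The first two claims follow from the definition of $t^i_\pi$. Concavity of entropy gives $\mathsf H(\pi^i(\cdot|s))\ge h_{A_i}(t^i_\pi(s))$, which yields the first term of (2).

For the second term, fix $s$, draw $a\sim\pi(\cdot|s)$, and let $s'$ be the next state. Let $\iota_i$ be the largest total variation distance between the laws of $s'$ given two values of $a^i$. Both values have probability at least $\kappa$, so Pinsker's inequality gives $I(a^i;s')\ge\kappa\iota_i^2$. The actions are independent, so
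$$\sum_iI(a^i;s')\le I(a;s')\le\log S .$$
Hence $\sum_i\iota_i\le\sqrt{N\log S/\kappa}$.

Since $\operatorname{span}Q^i_\pi(s,\cdot)\le1-\gamma+\iota_i$, concavity of $h_{A_i}$ gives
$$h_{A_i}(t^i_\pi(s))\ge\frac{t^i_\pi(s)}{\eta}h_{A_i}(\eta)\ge h_{A_i}(\eta)-\frac{\iota_i}{1-\gamma}h_A(\eta).$$
Summing over $i$ completes the proof. ∎

For a profile $\hat\pi$, let $q_{s,i,b}$ be the distribution in which player $i$ plays $b$ and the others follow $\hat\pi(\cdot|s)$.

**Lemma 4.** Let $\hat\pi$ be given by Lemma 3 for $\hat{\mathscr G}$, with values $\hat V^i$. Suppose that for all $s,i,b$,
$$\Big|\mathbb E_{a\sim q_{s,i,b}}\big[(1-\gamma)(r^i-\hat r^i)(s,a)+\gamma\big((P-\hat P)\hat V^i\big)(s,a)\big]\Big|\le\Delta .$$
Then $\hat\pi$ is an $(\eta+2\Delta/(1-\gamma))$-MPE of $\mathscr G$.

*Proof.* Let $\mathcal B$ and $\mathcal B_*$ be the evaluation and best-response Bellman operators of player $i$ for $\hat\pi$ in $\mathscr G$. The hypothesis and Lemma 3 give
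$$\mathcal B\hat V^i\ge\hat V^i-\Delta,\qquad\mathcal B_*\hat V^i\le\hat V^i+(1-\gamma)\eta+\Delta .$$
Iterating these monotone operators shows that $V^i_{\hat\pi}\ge\hat V^i-\Delta/(1-\gamma)$, and that the best-response value is at most $\hat V^i+\eta+\Delta/(1-\gamma)$. ∎

Each $q_{s,i,b}$ has entropy at least $\mathcal E(\eta)-\log A$. Lemma 4 with $\Delta=(1-\gamma)\varepsilon+\gamma\delta$ therefore proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

**Parameters.** Let $J$ be the least positive integer with $3^{J-1}>K$, where
$$\theta=\frac{\zeta}{2J+3},\qquad K=\big\lceil SM\theta^{-2}\log S\big\rceil .$$
Put $T=KS\sum_iA_i$, $p_0=p/(5J(T+1)^5)$ and $m=3\theta^{-2}\log(2/p_0)$. Both $J$ and $\log(1/p_0)$ are $O(L)$.

**Pools and tests.** A *pool* is a Poisson process on $\mathcal S\times\mathcal A\times[0,M]$ with intensity $m/|\mathcal A|$ on each segment $\{(s,a)\}\times[0,M]$. Each point carries a next state, obtained by one call at $(s,a)$.

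Given a model $\hat P$, choose $\hat\pi$ as in Lemma 3 by a fixed rule. The *test* $(s,i,b)$ has weight and region
$$w(a)=\min\{|\mathcal A|\,q_{s,i,b}(a),\,M\},\qquad B=\{(s,a,u):a\in\mathcal A,\ u\le w(a)\}.$$
Its true value is $\phi=|\mathcal A|^{-1}\sum_aw(a)(P\hat V^i)(s,a)$. Its model value $\hat\phi$ uses $\hat P$ in place of $P$. A pool estimates $\phi$ by $\Phi=m^{-1}\sum\hat V^i(s')$, summed over the next states of its points in $B$.

We say that the pool *errs* if $|\Phi-\phi|>\theta$. The expected number of points in $B$ is at most $m$. By Bernstein's inequality for Poisson sums, a pool errs on a fixed test with probability at most $2e^{-m\theta^2/3}=p_0$.

Under $q=q_{s,i,b}$, the variable $-\log q(a)$ is a sum of independent terms in $[0,\log(1/\kappa)]$, with total mean at least $\mathcal E(\eta)-\log A$. Hoeffding's inequality gives $q\{a:|\mathcal A|q(a)>M\}\le\zeta$. So if $|\phi-\hat\phi|\le\zeta$ for every test, Lemma 4 applies with $\Delta=2\zeta$, and $\hat\pi$ is an $\alpha$-MPE.

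**Algorithm.** Start with the uniform kernel $\hat P$ and $J$ independent pools. Run at most $K$ rounds of the following.

1. Compute $\hat\pi$ and go through the tests in a fixed order, computing $\Phi_1,\dots,\Phi_J$. A test raises an *alarm of level $j$* if $j$ is the least index with $|\Phi_j-\hat\phi|>(2j+2)\theta$.
2. If no test raises an alarm, output $\hat\pi$.
3. At the first alarm, redraw the region $B$ in all $J$ pools. Draw one further independent sample of $B$, giving an estimate $\Phi_0$.
4. If $|\Phi_0-\hat\phi|>2\theta$, multiply each $\hat P(s'|s,a)$ at the tested state by $\exp(\pm4\theta w(a)\hat V^i(s')/M)$, with the sign of $\Phi_0-\hat\phi$, and renormalize. In either case, start the next round.

At most $T$ tests are run. Let $k_j$ count the alarms of level $j$. Let $e_j$ count the alarms, of any level, at which pool $j$ errs.

**Step 1: $e_j\le k_j/4$, except with probability $2(T+1)^5p_0$.** Realize pool $j$ by drawing an infinite stack of independent pools in advance. At each location, read the copy numbered by how often that location has been redrawn. Condition on all other randomness.

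For $I\subseteq\{1,\dots,T\}$, consider the hypothetical run in which pool $j$ is declared to exceed its threshold exactly at the tests in $I$. This run does not depend on the stack. Its alarms read disjoint parts of the stack, since each alarm redraws its own region. Hence pool $j$ errs at all of a given set of $e$ alarms of this run with probability at most $p_0^e$.

The real run is the hypothetical run whose $I$ is the set of level-$j$ alarms. If $e_j>k_j/4$, then $|I|<4e_j$. A union bound over $I$ and the set of errors gives probability at most
$$\sum_{e\ge1}(T+1)^{5e}p_0^e\le2(T+1)^5p_0 .$$

**Step 2: the output is correct.** Assume the conclusion of Step 1 for all $j$. At an alarm of level $j+1$ we have $|\Phi_{j+1}-\Phi_j|>2\theta$, so one of the two pools errs. Thus
$$k_{j+1}\le e_j+e_{j+1}\le(k_j+k_{j+1})/4 .$$
This gives $k_{j+1}\le k_j/3$, and hence $k_J=0$.

The real run is then the hypothetical run with $I=\emptyset$ for pool $J$. In that run pool $J$ never errs, except with probability $Tp_0$. So every test that passes has $|\phi-\hat\phi|\le(2J+3)\theta=\zeta$.

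**Step 3: the algorithm stops.** Except with probability $Tp_0$, no estimate $\Phi_0$ errs. Then every update has the sign of $\phi-\hat\phi$, and $|\phi-\hat\phi|>\theta$. Consider
$$\Psi=\frac1{|\mathcal A|}\sum_{s,a}\mathrm{KL}\big(P(\cdot|s,a)\,\|\,\hat P(\cdot|s,a)\big).$$
It is nonnegative and initially at most $S\log S$. Put $\lambda=4\theta/M$. Since $|\mathcal A|^{-1}\sum_aw(a)^2\le M$, Hoeffding's lemma shows that an update changes $\Psi$ by at most
$$-\lambda\theta+\lambda^2M/8=-2\theta^2/M .$$
There are therefore at most $K/2$ updates.

A level-$j$ alarm at which pool $j$ does not err has $|\phi-\hat\phi|>3\theta$, so it causes an update. By Step 1, at least three quarters of all alarms are of this kind. Hence there are at most $2K/3$ alarms, and some round produces an output.

**Step 4: the number of calls.** This number is stochastically dominated by a Poisson variable of mean
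$$JmSM+(J+1)mK=O(SML^7\zeta^{-4}).$$
Abort if it would exceed twice this mean, which has probability at most $p_0$. The total failure probability is at most $5J(T+1)^5p_0=p$. ∎

### 4.4 A one-stage test

Fix $t,\bar t,R$ as in Lemma 2. There are $n$ *data players*, $n'$ *switch players*, and $n'$ *readers* of each of the five colours, where $n'\to\infty$ and $n'=o(n)$. Take $\Gamma$ from Lemma 1 with $d$ as large as Lemma 2 allows, so that $2^d=e^{nR-o(n)}$. All $o(1)$ terms below are uniform over $\Lambda$ and the players' strategies.

For an action profile $a$, let $x(a)$ be the map of Lemma 2 applied to the data players. If $f$ is the fraction of switch players who play $1$, let $\ell(a)$ be $(f-\bar t)/(1-2\bar t)$ clipped to $[0,1]$. Put $z(a)=(x(a),\ell(a))$.

**Prescriptions.** Fix an admissible $\Lambda$. For any real vector $z=(x,\ell)$, let $D(x)$ be the distance from $x$ to $\Lambda$ in the supremum norm. If $D(x)\le4\xi$, let $\rho(x)$ be the vector $(x-4\xi)_+$, normalized to have sum one.

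If $y\in\Lambda$ is within $4\xi$ of $x$, then $y-8\xi\le(x-4\xi)_+\le y$ coordinatewise. It follows that $\rho(x)\in\Lambda$, that $\|\rho(x)-x\|\le20\xi$, and that $\rho$ is Lipschitz with an absolute constant.

Let $\psi(\ell)$ be $-1$ for $\ell\le0.6$, be $+1$ for $\ell\ge0.8$, and be linear in between. Define two prescriptions.

* If $D(x)\le4\xi$ and $\ell\ge0.2$, let $\tau(z)$ be the point reached from $\rho(x)$ by moving the signed distance $\psi(\ell)$ along $\Lambda$, stopping if the path ends. Otherwise let $\tau(z)=v_0$.
* Let $\upsilon(z)=1$ if $\|x-v_0\|\le2\xi$, or if both $D(x)\le2\xi$ and $\ell\ge0.4$. Otherwise let $\upsilon(z)=0$.

**Correctness.** Put $\omega=(n')^{-1/4}$.

* Data player $i$ is *correct* at $a$ if $a^i=c_{\tau(z)}(i)$ for some $z$ within $\omega$ of $z(a)$.
* A switch player is correct if its action equals $\upsilon(z)$ for some such $z$.
* Call $v$ *heavy* if $x_v(a)\ge1/4$. At most one link of each colour is within distance one of a heavy vertex. A reader is correct if it plays the status of that link for its colour, or if there is no such link.

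**Approval.** Whether a data or switch player is correct depends on $\Lambda$ only through the links that meet the support of $x(a)$. Indeed, for $z=(x,\ell)$ within $\omega$ of $z(a)$, these links contain every point of $\Gamma$ within $4\xi$ of $x$, and the whole move from $\rho(x)$. If $\|x(a)\|<0.4$, correctness does not depend on $\Lambda$ at all.

The *vote* of a colour is $1$ if most of its readers play $1$, and $0$ otherwise. By a fixed rule, choose an admissible $\Lambda(a)$ in which each link meeting the support of $x(a)$ has status equal to the vote of its colour. If there is none, choose any admissible subgraph. A data or switch player is *approved* if it is correct with respect to $\Lambda(a)$. Approval does not depend on the true $\Lambda$.

**Lemma 5.** Let $q$ be a product distribution on profiles, let $z^*=(x^*,\ell^*)=\mathbb E_qz(a)$, and let $e^i$ be the probability that player $i$ is not correct.

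1. Every player has a *safe* action, which is correct with probability $1-o(1)$ against $q^{-i}$.
2. If $e^i\le\bar t+o(1)$ for all readers, then approval and correctness agree with probability $1-o(1)$. This remains true if one data or switch player deviates.
3. If $e^i\le\bar t+o(1)$ for all switch players, then all but $o(n)$ data players are *regular*: each of their other actions is correct with probability $o(1)$.
4. Suppose, in addition to the hypothesis of 3, that the data players' $e^i$ have mean at most $t+o(1)$, and are at most $\bar t+o(1)$ for regular players. Then $x^*_{v_1}>1/2$.

*Proof.* One action changes at most four coordinates of $x$, each by $O(1/n)$, or changes $\ell$ by $O(1/n')$. The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|z(a)-z^*\|_2^2=O(1/n')$. Call $a$ *typical* if $\|z(a)-z^*\|\le\omega$. A profile is typical with probability $1-o(1)$, even after one action is replaced.

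*Part 1.* For data and switch players, the action prescribed by $z^*$ is correct at every typical profile. A vertex that is heavy at one typical profile is in the support of $x(a)$ at all of them. So all such vertices lie on one edge, and one answer serves each reader at all typical profiles.

*Part 2.* If $\|x^*\|\le0.3$, the votes are irrelevant at typical profiles. Otherwise some vertex $v$ has $x^*_v>0.3$ and is heavy at all typical profiles. Since $\bar t<1/2$, the votes give the true statuses of the links within distance one of $v$, with probability $1-o(1)$. At a typical profile these include every link that meets the support of $x(a)$.

*Part 3.* Let $\mathcal Z$ be the ball of radius $2\omega$ about $z^*$. At a typical profile, every correct action of a data or switch player is prescribed by a point of $\mathcal Z$. The hypothesis and the law of large numbers therefore give
$$\upsilon\equiv b\text{ on }\mathcal Z\quad\Longrightarrow\quad\ell^*=b+o(1).\tag{3}$$
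We claim that one of the following holds.

* **(I)** $\ell^*\le0.3$ and $\tau\equiv v_0$ on $\mathcal Z$.
* **(II)** $\ell^*>0.3$ and $D\le3\xi$ on $\mathcal Z$.

If $\upsilon\equiv0$ on $\mathcal Z$, then (3) gives (I). Otherwise $\upsilon(z)=1$ for some $z\in\mathcal Z$, so $D\le3\xi$ on $\mathcal Z$. This gives (II) if $\ell^*>0.3$. If $\ell^*\le0.3$, this $z$ must satisfy $\|x-v_0\|\le2\xi$. Then $\rho\equiv v_0$ and $\psi\equiv-1$ on $\mathcal Z$, which gives (I).

Put $y^*=\tau(z^*)$. In both cases $\tau$ stays within $O(\omega)$ of $y^*$ on $\mathcal Z$. In case (II) this follows from (G2) and the Lipschitz property of $\rho$ and $\psi$. By (G1), all but $o(n)$ data players are prescribed the single action $c_{y^*}(i)$ throughout $\mathcal Z$. These players are regular.

*Part 4.* By Part 3, Lemma 2 applies with $y=y^*$, so
$$\|x^*-y^*\|\le\xi+o(1).\tag{4}$$
If $y^*=v_0$, then $\upsilon\equiv1$ on $\mathcal Z$, and (3) gives $\ell^*=1-o(1)$. This excludes (I), so (II) holds.

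Now $\|\rho(x^*)-y^*\|\le21\xi+o(1)<1/2$. Hence the move from $\rho(x^*)$ to $y^*$ has length less than one. If $\ell^*\le0.5$, it is a backward unit move that was cut short. Then $y^*=v_0$ and $\ell^*=1-o(1)$, a contradiction.

So $\ell^*>0.5$. By (4), $\upsilon\equiv1$ on $\mathcal Z$, and therefore $\ell^*=1-o(1)$. The move is then a forward unit move that was cut short, so $y^*=v_1$. The claim follows from (4). ∎

### 4.5 Proof of Theorem 3

Put $n'=\lfloor\min\{\sqrt N,\frac15\log_2S\}\rfloor$ and $n=N-6n'$.

For part (a), take $t=\alpha$ and $\bar t=4\alpha$. We may assume $\gamma=1/2$. Indeed, for larger $\gamma$, perform each transition with probability $(1-\gamma)/\gamma$ and otherwise stay in place. The Bellman equation becomes $V=\frac12r+\frac12PV$.

For part (b), take $t$ as in the theorem and $\bar t=1/4$. The assumption $\sigma_0\le\gamma/10$ gives $t\le3/160$ and $\log A-h_A(t)>1/2$. It also makes $\alpha/(\gamma(1-\gamma))$ and
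$$\bar e:=\frac{\alpha}{\nu(1-\gamma)}$$
smaller than $\bar t$.

**The game $\mathscr G_\Lambda$.** The state contains one bit for each reader, recording whether it was correct in the previous period. This bit is the reader's reward. Data and switch players earn $1$ when approved and $0$ otherwise. This defines the game for part (a).

For part (b), also split the data players into $\lceil n/g\rceil$ groups of size at most $g=\lfloor1/\sigma_0\rfloor$. The state contains one further bit for each group, saying whether it is *marked*. When a member is not approved, the group is marked from the next period on, forever. An approved data player in a marked group earns $\nu$ instead of $1$.

The number of states $S_0$ is at most $S$. It is $e^{o(N)}$ in part (a). In part (b) it is at most $e^{\sigma_0N}$ for large $N$, because $g\ge10$. The rewards do not depend on $\Lambda$, and a transition depends on at most five statuses.

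Let $\pi$ be an $\alpha$-MPE, and let $e^i(s)$ be the probability that player $i$ is not correct under $\pi(\cdot|s)$. We show that Lemma 5.4 applies at some state.

**Readers and switch players.** By playing safe actions, a reader earns $1-o(1)$ in expectation in every later period. An error costs it $\gamma(1-\gamma)$. So at every state its error probability is at most $\alpha/(\gamma(1-\gamma))+o(1)\le\bar t+o(1)$.

By Lemma 5.2, approval and correctness agree up to $o(1)$ at every state, also under a deviation by a data or switch player. A switch player can therefore secure the value $1-o(1)$. Its error probability is at most $\alpha/(1-\gamma)+o(1)$ at every state, so Lemma 5.3 applies everywhere.

Fix an initial state with no marked group, and let $\mu$ be the normalized discounted occupancy measure of $\pi$. Write $\langle\cdot\rangle$ for the average over $s\sim\mu$ and a uniformly random data player.

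**Data players in part (a).** They too can secure $1-o(1)$. Hence $e^i(s)\le2\alpha+o(1)$ at every state, and $\langle e\rangle\le\alpha+o(1)$.

**Data players in part (b).** Let $V^i_*$ and $Q^i_*$ be the best-response values against $\pi^{-i}$, and put
$$\mathrm{loss}^i(s)=\sum_b\pi^i(b|s)\big(V^i_*(s)-Q^i_*(s,b)\big).$$
Every summand is nonnegative, and $V^i_*-V^i_\pi$ is the expected discounted sum of these losses under $\pi$. Therefore
$$\mathrm{loss}^i(s)\le\alpha,\qquad\langle\mathrm{loss}\rangle\le(1-\gamma)\alpha.\tag{5}$$

Suppose that $i$ is regular at $s$. With probability $1-o(1)$, an unsafe action earns nothing and leaves the group marked. So its $Q^i_*$-value is at most $\gamma\nu+o(1)$, and
$$\mathrm{loss}^i(s)\ge e^i(s)\big(V^i_*(s)-\gamma\nu\big)-o(1).\tag{6}$$
Safe play gives $V^i_*\ge\nu-o(1)$. Thus (5) and (6) give $e^i(s)\le\bar e+o(1)$ for regular players.

A data player earns $1$ at time $k$ unless some member of its group was not approved at one of the times $0,\dots,k$. Averaged over data players, this exception has probability at most $(k+1)g(\bar e+o(1))$. Consequently
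$$\langle1-V_\pi\rangle\le(1-\gamma)^2\sum_{k\ge0}(k+1)^2\gamma^kg(\bar e+o(1))\le\frac{2g\bar e}{1-\gamma}+o(1).$$
Now use $V^i_*\ge V^i_\pi$ in (6) and average. Players who are not regular contribute $o(1)$, so
$$(1-\gamma)\alpha\ge(1-\nu)\langle e\rangle-\bar e\,\langle1-V_\pi\rangle-o(1)\ge(1-\nu)\langle e\rangle-\frac{2g\bar e^2}{1-\gamma}-o(1).$$
Since $g\le1/\sigma_0$, the last fraction is at most $\nu(1-\gamma)\alpha$. Hence $\langle e\rangle\le t+o(1)$.

**Recovering the end of the path.** In both parts, some state has mean data error at most $t+o(1)$. At that state, Lemma 5.4 gives $x^*_{v_1}>1/2$. Each state has at most three vertices with $x^*_v>1/2$, and each can be checked with three statuses. So $v_1$ can be found from $\pi$ with $O(S_0)$ status queries.

**Many copies.** Form a game with $S$ states from $C=\lfloor S/S_0\rfloor$ disjoint copies of $\mathscr G_\Lambda$, padded with absorbing states. The copies have independent $\Lambda$'s, drawn as in Lemma 1.

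Given an instance of Lemma 1, place it in a uniformly random copy, sample the other copies, and run a learner that uses $n^*$ calls. The chosen index is independent of the learner's run. So the chosen copy receives at most $4n^*/C$ calls with probability at least $3/4$.

With probability at least $1/4$, we therefore find $v_1$ using $O(n^*/C+S_0)$ statuses. For $R$ close to $\log A-h_A(t)$, we have $dS_02^{-d}\to0$. Lemma 1 then gives
$$n^*\ge C\,e^{NR-o(N)}\ge\frac{S}{2S_0}\,e^{NR-o(N)}.$$
Letting $R$ increase to $\log A-h_A(t)$ proves both parts. ∎

### 4.6 Proofs of Corollaries 1 and 2

For Corollary 1, take $\eta=\alpha/2$ and $t=(1-\gamma)\eta$. Concavity gives $h_A(t)\ge t\log A$. Hence
$$\log M\le\big((1-t)N+C\sqrt N\big)\log A,$$
where $C$ depends only on $\alpha$ and $\gamma$. For large $N$, a factor $|\mathcal A|^{t/2}$ absorbs the term $C\sqrt N$ and all factors depending on $\zeta$.

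For Corollary 2, let $N\to\infty$ and then $\eta\uparrow\alpha$ in Theorem 2. This gives
$$\mathsf s\ge\max\Big\{h_A\big((1-\gamma)\alpha\big),\ h_A(\alpha)\Big(1-\sqrt{\frac{A\sigma}{(1-\gamma)^3\alpha}}\Big)\Big\}.$$
Theorem 3(a) gives $\mathsf s\le h_A(\alpha)$, which proves (i). Since $h_A(t)\sim t\log(1/t)$ as $t\to0$, the first case of (ii) follows too.

If $\sigma/\alpha\to\infty$, fix $\nu$. Theorem 3(b) applies for all small $\alpha$, with $\sigma_0=O(\alpha)$. It gives
$$\mathsf s\le(1+o(1))\frac{1+\nu}{1-\nu}(1-\gamma)\alpha\log(1/\alpha).$$
Letting $\nu\to0$ finishes the proof. ∎

## 5 Numerical example

Take $\alpha=0.1$ and $\gamma=0.9$. The table lists the base $b$, rounded, in a sample bound of the form $S\,b^{N+o(N)}$. The entries are $A$, $Ae^{-h_A((1-\gamma)\alpha)}$ and $Ae^{-h_A(\alpha)}$.

| | $A=2$ | $A=4$ |
|---|---|---|
| Bound (1) | 2 | 4 |
| Upper bound for $\log S=O(N)$ | 1.89 | 3.74 |
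| Exact base for $S\to\infty$, $\log S=o(N)$ | 1.44 | 2.59 |

These rates are asymptotic. The lower-order terms in Theorem 2 are large, so the gain appears only for large $N$.

## 6 Conclusion

An approximate Markov perfect equilibrium of a many-player game can be learned while sampling an exponentially small fraction of the state-action pairs, up to powers of $\log S$. The saving does not depend on the discount factor for subexponential state spaces. For small $\alpha$, it shrinks by the factor $1-\gamma$ once $\log S$ is much larger than $\alpha N$.

For exponentially many states, our bounds match only to first order as $\alpha\to0$. The exact exponent at fixed $\alpha$ and the shape of the transition at $\log S\asymp\alpha N$ remain open. We also make no claim of computational efficiency.

## Appendix A: Proof of Lemma 1

**Random flows.** Consider antisymmetric integer flows $f$ on the cube $\{0,1\}^d$ whose divergence is $\mathbf 1_0-\mathbf 1_u$ for some vertex $u$, called the *sink*. Draw such a flow with probability proportional to $\exp(-\sum_e|f(e)|/d)$, where the sum is over undirected edges.

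Adding a unit flow along a path of length at most $d$ from $u$ to $u'$ moves the sink to $u'$. This map is a bijection and changes weights by a factor of at most $\mathrm e$.

**The sink is hard to find.** Join each ordered pair of vertices by the path that corrects bits from left to right. Each edge lies on $2^d$ of these paths. Call $u$ *free* if at least half of its paths avoid the edges queried so far. After $Q'$ queries, at most $2Q'$ vertices are not free.

By the bijection, given the answers so far, a free vertex is the sink with probability at most $2\mathrm e\,2^{-d}$. The vertices that a query makes non-free are determined before it is answered. So the sink becomes non-free with probability at most $4\mathrm eQ'2^{-d}$. A final guess that is free succeeds with probability at most $2\mathrm e\,2^{-d}$. The total success probability is $O((Q'+1)2^{-d})$.

**The flow is small.** Let $\mathbb P_0$ make the edge values independent, with weights $\mathrm e^{-|k|/d}$. Our distribution is $\mathbb P_0$ conditioned on the divergence. Under $\mathbb P_0$, each value is a difference of two independent, identically distributed geometric variables.

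Let $f'$ be $f$ with the edge $e$ set to zero. Then $\operatorname{div}f'$ is a difference of two independent, identically distributed vectors. By Cauchy–Schwarz, its most likely value is $0$. Hence
$$\mathbb P_0\big(f(e)=k,\ \operatorname{div}f=\mathbf 1_0-\mathbf 1_u\big)\le\mathrm e^{-|k|/d}\,\mathbb P_0(\operatorname{div}f=0)\le\mathrm e^{1-|k|/d}\,\mathbb P_0(\operatorname{div}f=\mathbf 1_0-\mathbf 1_u).$$
A union bound gives $\max_e|f(e)|\le d^3$ with probability $1-o(1)$. Condition on this event. Success probabilities grow by a factor of at most $1+o(1)$.

**The graph.** For each ordered pair $(u,u')$ of neighbours in the cube, create $d^3$ directed edges, called wires. Wire $k$ is *used* if $f(u,u')\ge k$. Add one wire, always used, from a new vertex $v_0$ into the cube vertex $0$.

At each cube vertex, let every incoming wire feed its own outward binary tree, and let every outgoing wire be fed by its own inward binary tree. Join the leaves so that each incoming wire has one route to each outgoing wire. The resulting graph has maximum degree three and $2^dd^{O(1)}$ vertices.

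At each cube vertex, match the used incoming wires to the used outgoing wires in a fixed order. Their numbers agree, except that one incoming wire is left over at the sink. Let $\Lambda$ consist of the used wires and the matched routes. It is a path from $v_0$ to the head of the leftover wire, together with disjoint cycles.

Finally, colour the edges properly with five colours, greedily, and subdivide each edge into a link. Each status is determined by at most $d$ flow values, and $v_1$ identifies the sink. Taking $Q'=dQ$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $d_H$ for Hamming distance. Choose an integer $k$ so large that $t_1=t+3/k<1/2$ and $R<R_1:=\log A-h_A(t_1)$. Put
$$\beta_0=\min\{\xi/4,\ t\},\qquad\beta=\min\{1/k,\ (1-2\bar t)\beta_0/2\}.$$

**The words.** We find words with two properties.

* **(C1)** Every Hamming ball of radius $t_1n$ contains $O(n)$ distinct words $c_y$.
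* **(C2)** If $\|y-y'\|>\xi$, then $d_H(c_y,c_{y'})\ge\beta_0n$.

Draw the $c_v$ independently and uniformly. Each edge carries at most $n+1$ words. Each word is uniform, so it lies in a given ball of radius $t_1n$ with probability at most $\mathrm e^{-nR_1}$. Fix an integer $b>\log A/(R_1-R)$, and consider three kinds of bad events.

1. Given $b$ pairwise disjoint edges, some ball of radius $t_1n$ contains a word from each. This has probability at most $A^n((n+1)\mathrm e^{-nR_1})^b$.
2. Two given disjoint edges violate (C2). This has probability at most $(n+1)^2\mathrm e^{-nR_1}$.
3. Two given equal or adjacent edges violate (C2). If $\|y-y'\|>\xi$, at least $\xi n-2$ positions of $c_y$ and $c_{y'}$ are copied from different vertices. These positions differ independently, each with probability at least $1/2$. So this event has probability $\mathrm e^{-\Omega(n)}$.

Each event involves a bounded number of vertices, and the events involving any one vertex have total probability $o(1)$. The asymmetric local lemma says that all bad events can be avoided if each has probability at most $1/8$ and the events on which it depends have total probability at most $1/4$ (Molloy and Reed, 2002). So we can avoid them all.

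This gives (C2). It also gives (C1), because any $5b$ edges include $b$ pairwise disjoint ones.

**The map.** Let $d_*(a)=\min_yd_H(a,c_y)$, attained at $y_a$, and define
$$x_v(a)=\inf_{y'\in\Gamma}\Big\{y'_v+\frac{d_H(a,c_{y'})-d_*(a)}{\beta n}\Big\}.$$
Then $0\le x(a)\le y_a$ coordinatewise, and one letter changes each $x_v$ by at most $2/(\beta n)$. This proves Part 1.

**Decoding.** Let $y$ and $a$ be as in Part 2. Call a word $c_{y'}$ with $\|y'-y\|>\xi$ a *rival* if $d_H(a,c_{y'})<d_H(a,c_y)+\beta n$.

Suppose that there is no rival. Then $\|y_a-y\|\le\xi$, so $x(a)\le y+\xi$. Points farther than $\xi$ from $y$ contribute at least $1$ to the infimum, so $x(a)\ge y-\xi$. It remains to show that a rival exists with probability $o(1)$.

For a fixed $y'$ with $\|y'-y\|>\xi$, the difference $d_H(a,c_{y'})-d_H(a,c_y)$ is a sum of independent terms in $[-1,1]$. Each position where the two words differ contributes at least $1-2e_i$ in expectation. By (C2), the mean is at least $(2\beta-o(1))n$. By Hoeffding's inequality, this word is a rival with probability at most $\mathrm e^{-\beta^2n/3}$.

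With probability $1-o(1)$ we have $d_H(a,c_y)\le(t+1/(2k))n$. If this holds and a rival exists, let $W$ be the first rival in a fixed order. Otherwise let $W=\emptyset$. The bound on each rival gives
$$\mathsf H(W)\ge\mathbb P(W\ne\emptyset)\,\beta^2n/3 .$$

Split the positions into $k$ blocks of size at most $n/k+1$, and let $a_{-j}$ be the letters outside block $j$. Given $a_{-j}$, every word that $W$ can equal lies in one ball of radius $t_1n$. By (C1), $\mathsf H(W|a_{-j})=O(\log n)$. The blocks $a_{(1)},\dots,a_{(k)}$ are independent and determine $W$, so
$$\mathsf H(W)=\sum_jI\big(W;a_{(j)}\mid a_{(1)},\dots,a_{(j-1)}\big)\le\sum_jI\big(W;a_{(j)}\mid a_{-j}\big)=\sum_j\mathsf H(W|a_{-j})=O(\log n).$$
Hence $\mathbb P(W\ne\emptyset)=O(\log n/n)$. ∎
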